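\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=27mm]{geometry}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Strong transience and proper Bayes improvements\\
on generalized Bayes estimators of a normal mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Brown's theorem, a generalized Bayes estimator of a multivariate normal mean
with bounded risk is inadmissible exactly when an associated diffusion is
transient. The theorem does not say which admissible estimators are better.
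We prove that the estimator is dominated by a \emph{proper} Bayes estimator if
and only if the diffusion is \emph{strongly} transient, that is, its last exit
time from a ball has finite mean. The given prior is assumed to be smooth and
asymptotically flat outside a bounded set. It need not be symmetric, and the
competing prior is unrestricted. More precisely, we determine the lightest tails
that a dominating prior can have, and construct an admissible dominating
estimator whose prior has those tails. For every scale mixture of normals that is
inadmissible by Brown's integral test, such a prior is given in closed form, up
to the choice of one large constant. Strawderman's dimension five, for proper
Bayes minimaxity, is the special case of the flat prior.
\end{abstract}

\section{Introduction}
\label{sec:intro}
\cite{Brown-1971} explained why the usual estimator of a normal mean becomes
inadmissible in dimension three: this is where Brownian motion becomes transient.
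In the same year \cite{Strawderman-1971} found proper Bayes estimators that
dominate it in dimension five and higher. We show that this second threshold is
also an instance of a general theorem about Brown's diffusion. The proof produces
admissible improvements on a large class of inadmissible generalized Bayes
estimators.

Let $X\sim N_d(\mu,I)$, with density $\phi(x-\mu)$, and let
$R(\mu,\delta)=E_\mu\|\delta(X)-\mu\|^2$. A prior is a non-zero, non-negative
measure $\Pi$ with finite marginal density. The marginal density and the
generalized Bayes estimator are
\[
 m(x)=m_\Pi(x)=\int\phi(x-\mu)\Pi(\rd\mu),\qquad
 \delta_\Pi(x)=x+\nabla\log m(x).
\]
The estimator is proper Bayes if $\Pi$ is finite. Brown's diffusion $Z_t$ has
generator and energy
\[
 L=\Delta+\nabla\log m\cdot\nabla,\qquad
 \cE(u,v)=\int\nabla u\cdot\nabla v\;m\,\rd x .
\]
We use Theorems 4.3.1 and 5.1.1 of \cite{Brown-1971} in the following form.
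\begin{quote}
\textbf{Theorem.} Suppose $\nabla\log m$ is bounded. Then $\delta_\Pi$ is
admissible if and only if $Z_t$ is recurrent. This happens if and only if
$\inf\cE(f,f)=0$, the infimum being over compactly supported Lipschitz
functions with $f\geq1$ on the unit ball.
\end{quote}
When $m(x)=\bar m(\|x\|^2)$ is spherically symmetric, transience amounts to
\begin{equation}\label{brown.test}
 \int_1^\infty\frac{\rd t}{t^{d/2}\bar m(t)}<\infty .
\end{equation}

\cite{MS-2021} gave a direct treatment of this test for scale mixtures
\begin{equation}\label{mixture}
 \pi(\mu)=\int_0^\infty g^{-d/2}\exp\Bigl(-\frac{\|\mu\|^2}{2g}\Bigr)\Lambda(\rd g),
 \qquad \int_0^\infty\frac{\Lambda(\rd g)}{(g+1)^{d/2}}<\infty,
\end{equation}
with emphasis on the mixing densities
\begin{equation}\label{abc}
 \pi(g;a,b,c)=(g+1)^a\Bigl(\frac{g}{g+1}\Bigr)^b\{\log(g+1)+1\}^c,
 \qquad a<\frac d2-1,\quad b>-1 .
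\end{equation}
Under \eqref{brown.test} they obtain a better estimator from a Riccati equation,
following \cite{DS-1997}. In their Remark 2.1 they observe that this estimator is
again inadmissible, and they point out the difficulty of finding an admissible
one, referring to a discussion on page 863 of \cite{Brown-1971}. The complete
class theorem guarantees that an admissible improvement exists. It does not
exhibit one, and it does not tell us whether the prior can be proper.

The earlier answers known to us take $X$, or a particular shrinkage estimator, as
the estimator to be improved. The prior $\|\mu\|^{2-d}$ gives an admissible
improvement on $X$ \citep{Stein-1981}, and even on the James--Stein estimator
\citep{Kubokawa-1991}. Spherically symmetric proper Bayes improvements on $X$
exist if and only if $d\geq5$ \citep{Strawderman-1971,Strawderman-1972}.
\cite{FSW-1998} constructed many more, and \cite{BSG-2026} recently constructed
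some that shrink toward several points. In large-sample theory, \cite{Komaki-2006}
uses Green functions to improve on the Jeffreys prior, and \cite{Hartigan-2010}
studies admissibility through Brown's equation. \cite{Roshka-2026} gives geometric
tests for the transience of Brown's diffusion. None of these papers decides when
a general $\delta_\Pi$ has a proper Bayes improvement.

We call $\Pi$ \emph{regular}, with exponent $\beta>0$, if outside some ball it has
a positive smooth density $\pi$ such that
\begin{equation}\label{regular}
 \|\nabla^k\pi(\mu)\|\leq C_k\|\mu\|^{-k\beta}\pi(\mu),\qquad k=1,2,\dots .
\end{equation}
Inside the ball, $\Pi$ is an arbitrary finite measure. The class contains
densities with tails $\|\mu\|^\alpha$ for any $\alpha$, or
$\exp(\|\mu\|^{\alpha})$ for $\alpha<1$. It is closed under finite sums and
invertible affine changes of variable. It also contains \emph{every} mixture
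\eqref{mixture} that satisfies \eqref{brown.test}, however irregular $\Lambda$ may
be (Lemma \ref{lem:mixture}). A regular prior has bounded $\nabla\log m$
(Lemma \ref{lem:K}), so Brown's theorem applies to it.

Let
\[
 J(x)=P_x(\|Z_t\|\leq1\text{ for some }t\geq0).
\]
This is the minimal positive solution of Brown's exterior problem: $LJ=0$ for
$\|x\|>1$, and $J=1$ for $\|x\|\leq1$. We write $f_1\lesssim f_2$ if
$f_1\leq Cf_2$, and $f_1\asymp f_2$ if also $f_2\lesssim f_1$.

\begin{thm}\label{thm:intro}
Suppose $\Pi$ is regular and $\delta_\Pi$ is inadmissible.
\begin{enumerate}
\item There is a smooth function $h\asymp J^2$ such that the generalized Bayes
estimator for $h(\mu)\Pi(\rd\mu)$ is admissible and has strictly smaller risk than
$\delta_\Pi$ at every $\mu$.
\item The estimator $\delta_\Pi$ is dominated by a proper Bayes estimator if and
only if
\begin{equation}\label{strong}
 \int_{\Rd}J(x)^2m(x)\,\rd x<\infty .
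\end{equation}
\end{enumerate}
\end{thm}

Condition \eqref{strong} has a probabilistic meaning. By the Markov property, the
last exit time of $Z_t$ from the unit ball has mean
\[
 \int_0^\infty E_0J(Z_t)\,\rd t=\int G(0,x)J(x)m(x)\,\rd x ,
\]
where $G$ is the Green function. Now $G(0,\cdot)$ is locally integrable, and by
the maximum principle $G(0,x)\asymp J(x)$ for $\|x\|\geq1$. So \eqref{strong} says
that this mean is finite. That property is called \emph{strong transience}; see
\cite{SW-2004} for L\'evy processes. For Brownian motion,
$J(x)=\min(1,\|x\|^{2-d})$, and \eqref{strong} reads $d\geq5$.

Under spherical symmetry, \eqref{strong} becomes a companion to the test
\eqref{brown.test},
\begin{equation}\label{second.test}
 \int_1^\infty t^{d/2-1}\bar m(t)
 \Bigl(\int_t^\infty\frac{\rd s}{s^{d/2}\bar m(s)}\Bigr)^2\rd t<\infty .
\end{equation}
For mixtures we can also write the improvement down. If $\pi$ is any mixture
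\eqref{mixture} that satisfies \eqref{brown.test}, then for all large $r_0$ the
prior
\begin{equation}\label{explicit}
 \pi(\mu)\biggl\{\int_{\|\mu\|^2}^\infty
 \Bigl(1-\frac{r_0}{\sqrt t}\Bigr)_+\frac{\rd t}{t^{d/2}\bar m(t)}\biggr\}^2
\end{equation}
gives an admissible estimator that dominates $\delta_\pi$. This prior is proper
whenever any dominating prior is. In the family \eqref{abc}, a second boundary
appears at $(a,c)=(1,1)$, beside the admissibility boundary at $(a,c)=(0,1)$
(Corollary \ref{cor:abc}).

Section \ref{sec:lower} proves a lower bound on the tails of all dominating
priors, which gives the necessity of \eqref{strong}. Section \ref{sec:upper}
constructs admissible improvements that attain the bound. The computation for
\eqref{explicit} and the proofs of the technical lemmas are in the appendices.

\section{Tails of dominating priors}
\label{sec:lower}
Subsection \ref{sec:tools} sets up two tools that are used throughout the paper:
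an approximate inverse of posterior expectation, and estimates for the potentials
of $L$. Subsection \ref{sec:bound} proves the lower bound.

\subsection{Posterior expectations and potentials}
\label{sec:tools}
Let $\Pi$ be regular. Since $\beta$ may be decreased, we take $\beta<1$. Put
\[
 \rho(x)=(1+\|x\|^2)^{\beta/2},\qquad B(x,s)=\{y:\|y-x\|<s\rho(x)\}.
\]
A \emph{weight} is a positive function $\omega$ such that
$\omega(y)\asymp\omega(x)$ for $y\in B(x,1)$, uniformly in $x$. The same then holds
on $B(x,s)$ for each fixed $s$, and
\begin{equation}\label{tempered}
 \omega(x+z)\leq Ce^{C\|z\|}\omega(x)\quad\text{for all }x,z .
\end{equation}
Products and powers of weights are weights. So are $\rho$ and every positive
$\omega$ with $\|\nabla\log\omega\|\lesssim1/\rho$. For smooth $f$ we write
$f\in S(\omega)$ if
\[
 \|\nabla^kf\|\leq C_k\rho^{-k}\omega\quad\text{for all }k\geq0,
\]
and $f\in\dot S(\omega)$ if this is required only for $k\geq1$. We also put
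$|f|_2(x)=\max_{k\leq2}\|\nabla^kf(x)\|$.

By \eqref{regular}, $\Pi=p(\mu)\rd\mu+\Pi_0$, where $p$ is positive and smooth on
$\Rd$, $p\in S(p)$, and $\Pi_0$ is a finite signed measure with compact support.
Posterior expectation is the operator
\[
 Kf(x)=E[f(\mu)\mid x]=\frac1{m(x)}\int f(\mu)\phi(x-\mu)\Pi(\rd\mu).
\]
Thus the prior $h\Pi$ has marginal density $mKh$, and
\begin{equation}\label{gradK}
 \nabla Kh(x)=E[\{\mu-\delta_\Pi(x)\}h(\mu)\mid x].
\end{equation}

\begin{lem}\label{lem:K}
Let $\omega$ be a weight.
\begin{enumerate}
\item\label{K1} We have $m\asymp p$ and $m-p\in S(p/\rho)$. In particular
$\log m\in\dot S(1)$.
\item\label{K2} We have $K\omega\asymp\omega$ and
$E[\|\mu-x\|^2\omega(\mu)\mid x]\lesssim\omega(x)$.
\item\label{K3} If $f\in\dot S(\omega)$, then $(I-K)f\in S(\omega/\rho^2)$.
\item\label{K4} If $\psi\in C_c^\infty$, then $|K\psi|_2\lesssim e^{-\|x\|^2/4}$.
Given $f\in C_c^\infty$ and $A,\theta>0$, there is $\psi\in C_c^\infty$ with
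$|K\psi-f|_2\leq\theta e^{-A\|x\|}$ on $\Rd$.
\end{enumerate}
In Parts \ref{K2} and \ref{K3}, the constants depend on $\omega$ and $f$ only
through the constants in the definitions of a weight and of $\dot S(\omega)$.
\end{lem}

From now on $Z_t$ is transient. Take a maximal family of disjoint balls
$B(x_i,1/3)$, $i\geq0$, with $x_0=0$. Write $\rho_i=\rho(x_i)$ and
$sB_i=B(x_i,s)$. The balls $B_i$ cover $\Rd$, because $\rho$ is $1$-Lipschitz. By
comparison of volumes, the balls $sB_i$ have bounded overlap for each $s$. Fix an
integer $N>d/(2\beta)$, so that $\sum_i\rho_i^{-2N}<\infty$.

Let $\chi$ be smooth, with $0\leq\chi\leq1$, $\chi(x)=1$ for $\|x\|\leq1$, and
$\chi(x)=0$ for $\|x\|\geq2$. Put $\chi_i(x)=\chi((x-x_i)/\rho_i)$. Let
$u_i^{(n)}$ solve $-Lu=\chi_i$ in $\{\|x\|<n\}$ with zero boundary values, and
extend it by zero. By transience, $u_i^{(n)}$ increases to a finite, smooth,
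positive solution $u_i$ of
\[
 -Lu_i=\chi_i\quad\text{on }\Rd ;
\]
see \cite{Grigoryan-1999}. Finally, let $\cH$ be the space of locally Lipschitz
functions $f$ with $|f|\lesssim J$ and $\cE(f,f)<\infty$.

\begin{lem}\label{lem:green}
For each fixed $i$, we have $u_i\asymp J$, $u_i\in\cH$, and
\begin{equation}\label{green}
 \cE(f,u_i)=\int f\chi_im\,\rd x\quad\text{for all }f\in\cH .
\end{equation}
Every non-negative $f\in\cH$ is the increasing limit of non-negative, compactly
supported Lipschitz functions with bounded energies.
\end{lem}

\begin{lem}\label{lem:kappa}
There is a bounded weight $\kappa$ such that, with $\Omega=\kappa\rho^{-2N-2}$,
the following hold.
\begin{enumerate}
\item\label{P1} Uniformly in $i$, the function $u_i$ is a weight and
$u_i\in\dot S(\kappa u_i)$.
\item\label{P2} Uniformly in $i$, $\int\Omega u_0u_im\,\rd x\lesssim\cE(u_0,u_i)$.
\item\label{P3} There is a function $U\asymp J$ with $U\in\dot S(\kappa U)$ and
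$-LU\asymp\Omega U$.
\end{enumerate}
\end{lem}

The weight $\kappa(x)$ measures how easily the diffusion escapes from $B(x,1)$
for good. Where $m$ is much larger than in the surrounding region, $\kappa$ can be
smaller than any power of $1/\|x\|$, and so can the margin $-LU/U$ available for
an improvement. Part \ref{P1} shows that the derivatives of the potentials carry
the same small factor. We exploit this with the operator
\[
 T=\sum_{k=0}^{N+1}(I-K)^k,\qquad\text{for which}\qquad I-KT=(I-K)^{N+2}.
\]
By Lemma \ref{lem:K}, for any weight $\omega$,
\begin{equation}\label{T}
 f\in\dot S(\kappa\omega)\quad\Longrightarrow\quad
 Tf-f\in S(\omega/\rho^2)\quad\text{and}\quad f-KTf\in S(\Omega\omega/\rho^2).
\end{equation}

\subsection{A lower bound for arbitrary competing priors}
\label{sec:bound}
\begin{thm}\label{thm:lower}
Suppose $\Pi$ is regular and $\delta_\Pi$ is inadmissible. Let $\Pi'$ be any
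prior, with marginal density $m'$, such that
$R(\mu,\delta_{\Pi'})\leq R(\mu,\delta_\Pi)$ for all $\mu$. Then there is a
constant $C$ such that
\begin{equation}\label{lower}
 \int_{B_i}J^2m\,\rd x\leq C\int_{2B_i}m'\,\rd x\quad\text{for all }i .
\end{equation}
\end{thm}

Since $\int m'\rd x=\Pi'(\Rd)$, summing over $i$ gives the necessity in
Theorem \ref{thm:intro}.

\begin{corollary}\label{cor:necessity}
If \eqref{strong} fails, no proper Bayes estimator dominates $\delta_\Pi$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\gamma=\delta_{\Pi'}-\delta_\Pi=\nabla\log(m'/m)$. Both risks are bounded. For
bounded, compactly supported $h\geq0$, Fubini's theorem and \eqref{gradK} give
\begin{equation}\label{tested}
 0\geq\int\{R(\mu,\delta_{\Pi'})-R(\mu,\delta_\Pi)\}h(\mu)\Pi(\rd\mu)
 =\int\{\|\gamma\|^2Kh-2\gamma\cdot\nabla Kh\}m\,\rd x .
\end{equation}
We shall apply this with $Kh$ close to the product $u_0u_i$.

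\emph{Step 1: test functions without compact support.}
Let $\zeta\in\cH$ and $W=K(\zeta^2)$. We claim that
\begin{equation}\label{extended}
 \sqrt W\in\cH,\qquad \int W\|\gamma\|^2m\,\rd x<\infty,\qquad
 \int\{W\|\gamma\|^2-2\gamma\cdot\nabla W\}m\,\rd x\leq0 .
\end{equation}
We may assume that $\zeta\geq0$ and that $W$ is not identically zero. Take
$\zeta_n\uparrow\zeta$ from Lemma \ref{lem:green}. Put $W_n=K(\zeta_n^2)$, which is
positive for large $n$, and $\bar\zeta_n=K\zeta_n(x)$. By \eqref{gradK},
\[
 \nabla W_n=E[(\mu-\delta_\Pi)\{\zeta_n(\mu)-\bar\zeta_n\}
 \{\zeta_n(\mu)+\bar\zeta_n\}\mid x].
\]
Both $\|\delta_\Pi-x\|$ and $E[\|\mu-x\|^2\mid x]$ are bounded, so the
Cauchy--Schwarz inequality yields
\begin{align*}
 \frac{\|\nabla W_n\|^2}{W_n}
 &\leq4E[\|\mu-\delta_\Pi\|^2\{\zeta_n(\mu)-\bar\zeta_n\}^2\mid x]\\
 &\lesssim E[(1+\|\mu-x\|^2)\{\zeta_n(\mu)-\zeta_n(x)\}^2\mid x].
\end{align*}
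Integrate against $m\,\rd x$. The part $\Pi_0$ of the prior contributes at most
$C\sup\zeta^2$. By \eqref{tempered}, the part $p\,\rd\mu$ contributes at most
\[
 \int(1+\|z\|^2)\|z\|^2\phi(z)\int_0^1\!\!\int
 \|\nabla\zeta_n(x+sz)\|^2p(x+z)\,\rd x\,\rd s\,\rd z\lesssim\cE(\zeta_n,\zeta_n).
\]
Thus $\nabla W_n/\sqrt{W_n}$ is bounded in $L^2(m)$. It converges pointwise, and
hence weakly, to $\nabla W/\sqrt W$. Since $W\lesssim K(J^2)\lesssim J^2$, we get
$\sqrt W\in\cH$. By \eqref{tested} and the Cauchy--Schwarz inequality,
$\sqrt{W_n}\gamma$ is also bounded in $L^2(m)$. As $W_n\uparrow W$, it converges
strongly to $\sqrt W\gamma$. Passing to the limit in \eqref{tested} proves
\eqref{extended}.

\emph{Step 2: choice of the test function.}
Fix $i$ and write $u=u_0$, $v=u_i$, $w=uv$. Unless stated otherwise, constants do
not depend on $i$. Lemma \ref{lem:kappa} gives $w\in\dot S(\kappa w)$. By
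\eqref{T}, $|Tw-w|\leq w/2$ outside a fixed ball, while
$|Tw|\lesssim w\asymp w(0)$ on that ball. Hence, for a suitable fixed
$\eta\in C_c^\infty$,
\[
 h=Tw+w(0)\eta^2\asymp w .
\]
By \eqref{T}, \eqref{tempered} and Part \ref{K4} of Lemma \ref{lem:K},
\begin{equation}\label{error}
 W:=Kh=w+e,\qquad |e|+\|\nabla e\|\lesssim\Omega w .
\end{equation}

We check that $\sqrt h\in\cH$; here the constants may depend on $i$. By Step 1,
the linear span of $\{\zeta^2:\zeta\in\cH\}$ is invariant under $K$. It contains
$uv$ and $\eta^2$, and therefore $h$. Each member $f$ of this span has
$\nabla f/J\in L^2(m)$. Since $h\asymp J^2$, it follows that $\sqrt h\in\cH$. So
\eqref{extended} holds for the function $W$ in \eqref{error}.

\emph{Step 3: completing the square.}
Let $F=\log\{m'/(mu^2)\}$, so that $\gamma=\nabla F+2\nabla u/u$. Since
$W\asymp w$, \eqref{extended} shows that $J\nabla F\in L^2(m)$. Expansion gives
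\begin{equation}\label{square}
 w\|\gamma\|^2-2\gamma\cdot\nabla w
 =w\|\nabla F\|^2+2(v\nabla u-u\nabla v)\cdot\nabla F-4\nabla u\cdot\nabla v .
\end{equation}
As $\nabla u/u$ is bounded, \eqref{error} gives
\[
 \bigl|e\|\gamma\|^2-2\gamma\cdot\nabla e\bigr|
 \leq C\Omega w(\|\nabla F\|^2+1)\leq w\|\nabla F\|^2+C'\Omega w .
\]
The last inequality holds because $C\Omega\leq1$ outside a fixed ball and
$\nabla F$ is bounded on that ball. The constant $C'$ depends on $\Pi'$ but not on
$i$. Combine this with \eqref{extended}, \eqref{square} and Part \ref{P2} of
Lemma \ref{lem:kappa} to obtain
\begin{equation}\label{wronskian}
 \int(v\nabla u-u\nabla v)\cdot\nabla F\;m\,\rd x\leq C\,\cE(u,v).
\end{equation}

Let $F_k$ be $F$ truncated at $\pm k$. Then $uF_k,vF_k\in\cH$, and by
\eqref{green},
\[
 \int(v\nabla u-u\nabla v)\cdot\nabla F_k\;m\,\rd x
 =\cE(vF_k,u)-\cE(uF_k,v)=\int F_k(v\chi_0-u\chi_i)m\,\rd x .
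\]
By dominated convergence the outer equality holds with $F$ in place of $F_k$.
Also $\cE(u,v)=\int v\chi_0m\,\rd x=\int u\chi_im\,\rd x$. So
$P_i(\rd x)=u\chi_im\,\rd x/\cE(u,v)$ is a probability measure, and
\eqref{wronskian} implies
\[
 \int F\,\rd P_i\geq\inf_{2B_0}F-C .
\]
Jensen's inequality now gives $\int m'/(mu^2)\,\rd P_i\gtrsim1$. The measure $P_i$
is carried by $2B_i$ and has density $O(\rho_i^{-d})$, and $mu^2\asymp mJ^2$ is a
weight. This proves \eqref{lower}.
\end{proof}

\begin{remark}
Products of two positive solutions are a familiar device in the theory of Hardy
inequalities; see \cite{DFP-2014}. In \eqref{square} the product makes the term
$v\|\nabla u\|^2/u$ cancel. This is what gives the exact power $J^2$ with no
logarithmic loss, as is needed at the boundary in Corollary \ref{cor:abc}.
\end{remark}

\section{Admissible improvements}
\label{sec:upper}
We continue to assume that $\Pi$ is regular and $\delta_\Pi$ is inadmissible.
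Subsection \ref{sec:stein} reduces the problem to a differential inequality.
Subsection \ref{sec:general} solves it in general, and Subsection
\ref{sec:closed} gives the closed form for mixtures. Multiplying a prior by the
square of a nearly harmonic function is an idea of \cite{Brown-1971}, who used it
to make Bayes risk differences small. Here the risk difference must have the right
sign at every $\mu$.

\subsection{Stein's identity}
\label{sec:stein}
For smooth positive $W$, put
\[
 \cD(W)=\frac{2LW}{W}-\frac{\|\nabla W\|^2}{W^2}=\frac{4L\sqrt W}{\sqrt W}.
\]

\begin{lem}\label{lem:stein}
Let $h\asymp J^2$ be measurable. Then $\delta_{h\Pi}$ is admissible, $h\Pi$ is
finite if and only if \eqref{strong} holds, and
\begin{equation}\label{sure}
 R(\mu,\delta_{h\Pi})-R(\mu,\delta_\Pi)=E_\mu[\cD(Kh)(X)].
\end{equation}
\end{lem}

\begin{proof}
By Part \ref{K2} of Lemma \ref{lem:K}, the marginal density $m'=mKh$ satisfies
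$m'\asymp mJ^2\asymp mu_0^2$. This settles finiteness. The same part shows that
the posterior mean of $\|\mu-x\|^2$ under $h\Pi$ is bounded. Hence $\nabla\log m'$
and $\nabla^2\log m'$ are bounded. With $\gamma=\nabla\log Kh$, the identity of
\cite{Stein-1981} gives the risk difference
$E_\mu[\|\gamma\|^2+2\gamma\cdot\nabla\log m+2\operatorname{div}\gamma]$, which is
\eqref{sure}.

The functions $\zeta_n=u_0^{(n)}/u_0$ are Lipschitz with compact support, and they
increase to $1$ locally uniformly. Moreover
\[
 \int\|\nabla\zeta_n\|^2u_0^2m\,\rd x
 =\cE(\zeta_nu_0,\zeta_nu_0)-\cE(\zeta_n^2u_0,u_0)
 =\int\zeta_n(1-\zeta_n)u_0\chi_0m\,\rd x\to0 .
\]
Brown's theorem, applied to $m'$, shows that $\delta_{h\Pi}$ is admissible.
\end{proof}

\subsection{A general domination result}
\label{sec:general}
\begin{thm}\label{thm:general}
There is a smooth function $h\asymp J^2$ such that $\cD(Kh)<0$ on $\Rd$.
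\end{thm}

Together with Lemma \ref{lem:stein} and Corollary \ref{cor:necessity}, this proves
Theorem \ref{thm:intro}. Summing \eqref{lower} with weights $(1+\|x_i\|)^k$, and
using $mKh\asymp mJ^2$, gives a little more.

\begin{corollary}
Let $k\geq0$. There is a proper prior with finite $k$th moment whose Bayes
estimator dominates $\delta_\Pi$ if and only if $\int\|x\|^kJ^2m\,\rd x<\infty$.
For $\delta_\Pi=X$ the condition is $d>k+4$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Take $U$ from Lemma \ref{lem:kappa}. For $0<\varepsilon\leq1$ let
\[
 w=\Bigl(\frac U{U+\varepsilon}\Bigr)^2,\qquad \tau=\frac\varepsilon{U+\varepsilon}.
\]
These are weights, uniformly in $\varepsilon$, and the constants below do not
depend on $\varepsilon$. We have $\log U\in\dot S(\kappa)$. Every derivative of
$y\mapsto\log(1+\varepsilon e^{-y})$ is $O(\tau)$ at $y=\log U$. The chain rule
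therefore gives $\log w\in\dot S(\kappa\tau)$ and $w\in\dot S(\kappa\tau w)$.

Since $\sqrt w$ is a concave function of $U$,
\[
 -\cD(w)\geq-4\tau\,LU/U\gtrsim\tau\Omega .
\]
Also $|w|_2\lesssim w$, so $|\cD(w+e)-\cD(w)|\lesssim|e|_2/w$ whenever
$|e|_2\leq w/2$. Hence there is $\theta>0$ such that
\begin{equation}\label{room}
 |e|_2\leq3\theta\tau\Omega w\ \text{ on }\Rd
 \quad\Longrightarrow\quad\cD(w+e)<0\ \text{ on }\Rd .
\end{equation}
As $U$ is bounded, $\tau w\gtrsim\varepsilon U^2$. By \eqref{tempered} there is
then a constant $A$ such that
\begin{equation}\label{room2}
 \tau\Omega w\gtrsim\varepsilon e^{-A\|x\|}.
\end{equation}

We first try $h=Tw$. By \eqref{T}, the error $e_\varepsilon=w-KTw$ belongs to
$S(\tau\Omega w/\rho^2)$. So we can fix $\eta\in C_c^\infty$, a large dilation of
$\chi$, such that for all $\varepsilon$
\begin{equation}\label{e1}
 |(1-\eta)e_\varepsilon|_2\leq\theta\tau\Omega w .
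\end{equation}

It remains to correct the error on the support of $\eta$. With $V=1/U$,
\[
 w-1+2\varepsilon V=\varepsilon^2V^2\frac{3+2\varepsilon V}{(1+\varepsilon V)^2}
 \in S(\varepsilon^2V^2).
\]
The operator $I-KT$ annihilates constants. Hence, with $e_0=-2(I-KT)V$, we have
$e_\varepsilon-\varepsilon e_0\in S(\varepsilon^2V^2)$. By \eqref{room2}, for all
small $\varepsilon$,
\begin{equation}\label{e2}
 |\eta(e_\varepsilon-\varepsilon e_0)|_2\leq\theta\tau\Omega w .
\end{equation}
By \eqref{room2} and Part \ref{K4} of Lemma \ref{lem:K}, there is
$\psi\in C_c^\infty$, independent of $\varepsilon$, such that
\begin{equation}\label{e3}
 \varepsilon|K\psi-\eta e_0|_2\leq\theta\tau\Omega w .
\end{equation}

Now put $h=Tw+\varepsilon\psi$. Then
\[
 Kh-w=-(1-\eta)e_\varepsilon-\eta(e_\varepsilon-\varepsilon e_0)
 +\varepsilon(K\psi-\eta e_0),
\]
so $\cD(Kh)<0$ by \eqref{room} and \eqref{e1}--\eqref{e3}. Finally,
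\[
 |h-w|/w\lesssim\tau/\rho^2+\varepsilon|\psi|/w .
\]
The right-hand side tends to zero uniformly as $\varepsilon\to0$, because
$\tau\leq1$ and $\tau\to0$ on compact sets. For a small fixed $\varepsilon$ we
therefore have $h\asymp w\asymp J^2$.
\end{proof}

\subsection{A closed form, and the second boundary for mixture priors}
\label{sec:closed}
Under spherical symmetry and slightly stronger flatness, neither $T$ nor $\psi$
is needed.

\begin{thm}\label{thm:closed}
Suppose $\Pi$ is spherically symmetric, is regular with exponent $2/3$, and
satisfies \eqref{brown.test}. Let
\begin{equation}\label{H}
 M(r)=r^{d-1}\bar m(r^2),\qquad
 H(r)=\int_r^\infty\Bigl(1-\frac{r_0}s\Bigr)_+\frac{\rd s}{M(s)} .
\end{equation}
For all sufficiently large $r_0$, the generalized Bayes estimator for
$H(\|\mu\|)^2\Pi(\rd\mu)$ is admissible and has strictly smaller risk than
$\delta_\Pi$ at every $\mu$. This prior is proper if and only if
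\eqref{second.test} holds.
\end{thm}

The proof is in Appendix \ref{app:closed}. Up to a constant factor, the new prior
is \eqref{explicit}. The next lemma shows that for mixtures the regularity
assumption is automatic.

\begin{lem}\label{lem:mixture}
Let $\Pi$ be a mixture \eqref{mixture}, to which a point mass at the origin and a
multiple of Lebesgue measure may be added. If \eqref{brown.test} holds, then $\Pi$
is regular with every exponent $\beta<1$.
\end{lem}

\begin{corollary}\label{cor:abc}
Let $\delta_\pi$ be the estimator with mixing density \eqref{abc}.
\begin{enumerate}
\item If $a<0$, or $a=0$ and $c\leq1$, then $\delta_\pi$ is admissible.
\item If $a>1$, or $a=1$ and $c>1$, then for large $r_0$ the prior
\eqref{explicit} is proper and its Bayes estimator dominates $\delta_\pi$.
\item In all other cases, for large $r_0$ the prior \eqref{explicit} gives an
admissible estimator that dominates $\delta_\pi$, but no proper Bayes estimator,
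spherically symmetric or not, dominates $\delta_\pi$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 is known; see Theorem 1.1 of \cite{MS-2021}. The Tauberian relation used
there gives $t^{d/2-1}\bar m(t)\asymp t^a(\log t)^c$ for large $t$. Hence
\eqref{brown.test} holds in all the remaining cases. The integrand of
\eqref{second.test} is of order $t^{-a}(\log t)^{-c}$ if $a>0$, and of order
$(\log t)^{2-c}$ if $a=0$ and $c>1$. Now apply Lemma \ref{lem:mixture},
Theorem \ref{thm:closed} and Corollary \ref{cor:necessity}.
\end{proof}

\section{Concluding remarks}
For regular priors, Brown's dichotomy refines to three cases. If the diffusion is
recurrent, $\delta_\Pi$ cannot be improved. If it is transient but not strongly
transient, $\delta_\Pi$ can be improved, but not by a proper Bayes estimator. If it
is strongly transient, a proper Bayes estimator does better at every parameter
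value. In both transient cases a prior comparable to $J^2\Pi$ gives an admissible
improvement, and no dominating prior has lighter tails in the sense of
\eqref{lower}.

Two limitations should be noted. We have not evaluated the threshold for $r_0$ in
Theorem \ref{thm:closed}, although for a given $r_0$ it suffices to check
$\cD(K(H^2))<0$, an inequality in one variable. Also, regularity excludes priors
that are singular along an unbounded set, such as those that shrink toward a
subspace. We do not know whether Part 2 of Theorem \ref{thm:intro} holds when
regularity is replaced by bounded risk.

\appendix

\section{Proof of Theorem \ref{thm:closed}}
\label{app:closed}
Take $\beta=2/3$. Write $r=\|x\|$, $h(x)=H(r)^2$ and $W=Kh$. For $r\geq1$, $J$ is
proportional to $\int_r^\infty\rd s/M(s)$, so $h\asymp J^2$ for each fixed $r_0$.
By Lemma \ref{lem:stein} it is enough to show that $\cD(W)<0$. As in the
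flat-prior construction of \cite{BSG-2026}, we show that $W$ is superharmonic in an
inner region and that $\sqrt W$ is superharmonic in an outer one, here with respect
to $L$. All constants below are independent of $r_0$, which is large.

\subsection{The inner region}
The function $v=h(0)-h$ vanishes for $r\leq r_0$ and is positive for $r>r_0$. For
smooth $f$ we have $mL(f/m)=\Delta f-\nabla\log m\cdot\nabla f-f\Delta\log m$.
Applied to $f=mKv$, this gives
\[
 -LW(x)=E\bigl[v(\mu)\{\|\mu-x\|^2-d-(\mu-x)\cdot\nabla\log m(x)-\Delta\log m(x)\}
 \bigm|x\bigr].
\]
Both $\nabla\log m$ and $\Delta\log m$ are bounded. So there is $C_0$ such that
the expression in braces is positive when $\|\mu-x\|\geq C_0$. For $r\leq r_0-C_0$
we conclude that $LW<0$, and hence $\cD(W)<0$.

\subsection{Derivatives of $h$ in the outer region}
From now on $r\geq r_0-C_0$. Put
\[
 q=\Bigl(1-\frac{r_0}r\Bigr)_+,\qquad
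 \sigma=\frac{2r_0H}{r^2M},\qquad
 \ell=\frac{r^2q}{r_0},\qquad
 \epsilon=\frac1\rho+\frac\ell{\rho^3}.
\]
Since $\ell/\rho^3\leq1/r_0$, we have $\epsilon\to0$ uniformly in this region as
$r_0\to\infty$.

The $k$th derivative of $1/M$ is $O(\rho^{-k}/M)$. Restricting the integral
\eqref{H} to $(r+\rho/2,r+\rho)$ gives
$H\gtrsim\rho(q+\rho r_0/r^2)/M$. Equivalently,
\begin{equation}\label{hsize}
 \sigma\rho(\rho+\ell)\lesssim h .
\end{equation}
Differentiating $H'=-q/M$ and using \eqref{hsize}, we find for $r>r_0$ and
$k\geq1$ that
\begin{equation}\label{hder}
 \|\nabla^kh\|\lesssim\sigma\rho^{1-k}(\rho+\ell)\lesssim\rho^{-k}h .
\end{equation}
For $r\leq r_0$ the function $h$ is constant. Across the sphere $r=r_0$ its
gradient is continuous, and its Hessian jumps by $O(\sigma)$.

We have $|\sigma'|\lesssim\sigma/\rho$ and $|\ell'|\lesssim1+\ell$. Hence, within
the outer region, $\sigma$, $\rho$ and $1+\ell$ change by a factor at most
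$Ce^{C\|z\|}$ under a displacement $z$. Integrating along the segment from $x$ to
$x+z$, which crosses the sphere at most twice, we obtain
\begin{equation}\label{hinc}
 \|\nabla^kh(x+z)-\nabla^kh(x)\|\lesssim e^{C\|z\|}\sigma\epsilon\rho^{3-k},
 \qquad k=0,1,2 .
\end{equation}
Here and below, $\sigma$, $\epsilon$ and $\rho$ are evaluated at $x$. We may take
$r\neq r_0$, since the final estimate extends to $r=r_0$ by continuity.

Since $LH=-r_0/(r^2M)$ for $r>r_0$,
\begin{equation}\label{laplace}
 \Delta h=-\sigma1_{\{r>r_0\}}+f,\qquad
 f=\frac{\|\nabla h\|^2}{2h}-\nabla\log m\cdot\nabla h .
\end{equation}
The function $f$ is continuous and vanishes for $r\leq r_0$. By \eqref{hder}, its
gradient jumps by $O(\sigma/\rho)$ across the sphere, and
$\|\nabla^2f\|\lesssim\sigma(\rho+\ell)/\rho^3$ outside it. Therefore
\begin{equation}\label{finc}
 \|\nabla f(x+z)-\nabla f(x)\|\lesssim e^{C\|z\|}\sigma\epsilon .
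\end{equation}

\subsection{The risk difference in the outer region}
We compare $W$ with the convolution $\phi*h$:
\begin{align*}
 W(x)-\phi*h(x)
 &=\int\{h(x+z)-h(x)\}\Bigl\{\frac{p(x+z)}{m(x)}-1\Bigr\}\phi(z)\,\rd z\\
 &\quad+\frac1{m(x)}\int\{h(\mu)-h(x)\}\phi(x-\mu)\Pi_0(\rd\mu).
\end{align*}
The last term and its first two derivatives are $O(\sigma e^{-r^2/8})$. By
Part \ref{K1} of Lemma \ref{lem:K}, the $j$th derivative in $x$ of
$p(x+z)/m(x)-1$ is $O(e^{C\|z\|}\rho^{-j-1})$. So \eqref{hinc} gives
\[
 \|\nabla^k(W-\phi*h)\|\lesssim\sigma\epsilon\rho^{2-k},\qquad k=0,1,2 .
\]
Linear terms in $z$ integrate to zero against $\phi$. Hence \eqref{hinc} and
\eqref{finc} also give
$\|\nabla^k(\phi*h-h)\|\lesssim\sigma\epsilon\rho^{2-k}$ for $k=0,1$, and
$|\phi*f-f|\lesssim\sigma\epsilon$.

Let $Q(x)=\int_{\|x+z\|>r_0}\phi(z)\rd z$. Then
$\phi*(\sigma1_{\{r>r_0\}})=\sigma Q+O(\sigma/\rho)$. With \eqref{laplace}, these
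estimates become
\[
 W=h+O(\sigma\epsilon\rho^2),\qquad
 \nabla W=\nabla h+O(\sigma\epsilon\rho),\qquad
 \Delta W=-\sigma Q+f+O(\sigma\epsilon).
\]
By \eqref{hsize}, $\sigma\epsilon\rho^2\lesssim h/\rho$. Also $\nabla h/h$ and
$\nabla\log m$ are $O(1/\rho)$. It follows that
\[
 LW=-\sigma Q+\frac{\|\nabla h\|^2}{2h}+O(\sigma\epsilon),\qquad
 \frac{\|\nabla W\|^2}{W}=\frac{\|\nabla h\|^2}{h}+O(\sigma\epsilon),
\]
and so
\[
 W\cD(W)=-2\sigma\{Q+O(\epsilon)\}.
\]
In the outer region $Q\geq P(N(0,1)>C_0)>0$. Thus $\cD(W)<0$ there when $r_0$ is
large. \qed

\section{Proofs of the lemmas}

\begin{proof}[Proof of Lemma \ref{lem:K}]
[Part \ref{K1}] Write
\[
 m(x)-p(x)=\int\{p(x+z)-p(x)\}\phi(z)\,\rd z+\int\phi(x-\mu)\Pi_0(\rd\mu).
\]
By the mean value theorem and \eqref{tempered}, the first term is in $S(p/\rho)$.
Every derivative of the second is $O(e^{-\|x\|^2/3})$, so it is in $S(p/\rho)$ too.
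Thus $m/p\to1$ at infinity. Since $m$ is positive and continuous, $m\asymp p$.

[Part \ref{K2}] The upper bounds follow from $\Pi\leq p\,\rd\mu+|\Pi_0|$ and
\eqref{tempered}. The lower bound follows from $K\omega\geq1/K(1/\omega)$.

[Part \ref{K3}] Since $\int z\phi(z)\rd z=0$,
\begin{align*}
 m(x)(Kf-f)(x)
 &=\int\{f(x+z)-f(x)\}\{p(x+z)-p(x)\}\phi(z)\,\rd z\\
 &\quad+p(x)\int\{f(x+z)-f(x)-z\cdot\nabla f(x)\}\phi(z)\,\rd z\\
 &\quad+\int\{f(\mu)-f(x)\}\phi(x-\mu)\Pi_0(\rd\mu).
\end{align*}
Taylor's formula and \eqref{tempered}, applied after differentiating in $x$, show
that the first two terms are in $S(p\omega/\rho^2)$. Every derivative of the third
is $O(\omega(0)e^{-\|x\|^2/3})$, so it is in the same class. Now multiply by
$1/m\in S(1/p)$.

[Part \ref{K4}] The first statement follows from $|1/m|_2\lesssim e^{C\|x\|}$. For
the second, let $\mathcal O$ be an open ball disjoint from the support of $\Pi_0$.
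After increasing $A$, it suffices to approximate $mf$ by functions
$\phi*(\psi p)$, with $\psi\in C_c^\infty(\mathcal O)$, in the space
\[
 \{v\in C^2(\Rd):e^{A\|x\|}|v|_2\to0\text{ at infinity}\},
 \quad\text{with norm }\sup e^{A\|x\|}|v|_2 .
\]
A continuous linear functional on this space has the form
$\Theta(v)=\sum_{|\alpha|\leq2}\int\partial^\alpha v\,\rd\nu_\alpha$, where
$\int e^{-A\|x\|}\rd|\nu_\alpha|<\infty$. Suppose $\Theta$ annihilates all the
functions $\phi*(\psi p)$. Then $\Theta(\phi(\cdot-\mu))=0$ for
$\mu\in\mathcal O$. The entire function
$z\mapsto\Theta(x\mapsto\phi(x)e^{z\cdot x})$ on $\mathbb C^d$ thus vanishes on
$\mathcal O$, and hence everywhere. For imaginary $z$ it is the Fourier transform
of the tempered distribution $\phi\Theta$. So $\Theta$ vanishes on $C_c^\infty$,
and in particular at $mf$. The Hahn--Banach theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:green}]
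The function $J$ is the increasing limit of the functions $J^{(n)}$ that equal $1$
for $\|x\|\leq1$, vanish for $\|x\|\geq n$, and are $L$-harmonic in between. Fix a
closed ball containing the unit ball and $2B_i$. On it $J^{(n)}\asymp u_i^{(n)}$,
uniformly for large $n$. The maximum principle extends this comparison to $\Rd$,
so $J\asymp u_i$. The energies
$\cE(u_i^{(n)},u_i^{(n)})=\int u_i^{(n)}\chi_im\,\rd x$ are bounded, so
$u_i\in\cH$.

Given $f\in\cH$, choose $C$ with $|f|\leq Cu_0/2$, and let
\[
 f_n=\max\{-Cu_0^{(n)},\min(f,Cu_0^{(n)})\}.
\]
These functions are Lipschitz, have compact support and have bounded energies. On
any compact set they equal $f$ for large $n$. Hence $\nabla f_n\to\nabla f$ weakly
in $L^2(m)$. The identity \eqref{green} holds for $f_n$ by integration by parts,
and it passes to the limit. If $f\geq0$, then $0\leq f_n\uparrow f$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kappa}]
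In the variable $(x-x_j)/\rho_j$, the operator $\rho_j^2L$ is the Laplacian plus a
drift. On each fixed ball the drift and all its derivatives are bounded uniformly
in $j$. So the interior Schauder estimates hold uniformly, and so do the Harnack
inequalities \citep[Chapter 6 and Theorems 8.17 and 8.18]{GT-2001}; for $d=1$ they
are elementary. For fixed $s$, the Harnack inequalities read
\begin{align}
 \sup_{sB_j}v&\lesssim\inf_{sB_j}v+\rho_j^2\sup_{2sB_j}|Lv|
 &&\text{if }v\geq0\text{ on }2sB_j,\label{harnack}\\
 \rho_j^{-d}\int_{sB_j}v\,\rd x&\lesssim\inf_{sB_j}v
 &&\text{if }v\geq0\text{ and }Lv\leq0\text{ on }\Rd.\label{weak}
\end{align}
The maximum principle, applied to $u_j^{(n)}$ off the support of $\chi_j$, has two
consequences. First, $u_j$ attains its maximum $\bar u_j$ in the closure of $2B_j$.
Second, for all $i$ and $j$,
\begin{equation}\label{dominate}
 u_i\geq t_{ij}\,u_j/\bar u_j\ \text{ on }\Rd,
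 \qquad\text{where }t_{ij}=\inf_{2B_j}u_i .
\end{equation}

[Definition of $\kappa$] The identity
$\int\chi_j^2m\,\rd x=-\int u_jL\chi_j\,m\,\rd x$ gives
$\int_{2B_j}u_j\,\rd x\gtrsim\rho_j^{d+2}$. For fixed $s\geq2$, \eqref{weak} then
gives $\inf_{sB_j}u_j\gtrsim\rho_j^2$, and \eqref{harnack} gives
\begin{equation}\label{flat}
 u_j\asymp\bar u_j\gtrsim\rho_j^2\quad\text{on }sB_j .
\end{equation}
By \eqref{green}, $\int u_i\chi_jm\,\rd x=\int u_j\chi_im\,\rd x$. With
\eqref{flat}, this shows that $\bar u_i\asymp\bar u_j$ whenever $sB_i$ meets
$sB_j$. Put
\[
 \kappa_j=\rho_j^2/\bar u_j,\qquad\kappa=\sum_j\kappa_j\chi_j .
\]
Then $\kappa$ is a bounded weight, and $\kappa\asymp\kappa_j$ on $sB_j$.

[Part \ref{P1}] Applying \eqref{harnack} to $\bar u_j-u_j$ gives
$u_j/\bar u_j\geq1-C\kappa_j$ on $6B_j$. By \eqref{dominate}, the function
\[
 v=u_i-t_{ij}(1-C\kappa_j)
\]
is non-negative on $6B_j$. Its infimum over $2B_j$ is $C\kappa_jt_{ij}$, and
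$Lv=-\chi_i$. Either $\chi_i$ vanishes on $6B_j$, or $\rho_i\asymp\rho_j$ and
$t_{ij}\asymp\bar u_i\asymp\bar u_j$. In the second case
$\rho_j^2\asymp\kappa_jt_{ij}$. In both cases \eqref{harnack} gives
$0\leq v\lesssim\kappa_jt_{ij}$ on $3B_j$. The Schauder estimates then give, on
$B_j$ and for $k\geq1$,
\[
 \rho_j^k\|\nabla^ku_i\|\leq C_k\kappa_jt_{ij}\lesssim\kappa u_i .
\]
In particular $\|\nabla\log u_i\|\lesssim1/\rho$, so the $u_i$ are weights
uniformly in $i$.

[Part \ref{P2}] By \eqref{green} and \eqref{dominate}, for every $j$,
\[
 \cE(u_0,u_i)=\int u_0\chi_im\,\rd x
 \geq\frac{t_{0j}}{\bar u_j}\int u_j\chi_im\,\rd x
 =\frac{t_{0j}}{\bar u_j}\int u_i\chi_jm\,\rd x
 \gtrsim\int_{B_j}\frac{\kappa}{\rho^2}u_0u_im\,\rd x .
\]
Multiply by $\rho_j^{-2N}$ and sum over $j$.

[Part \ref{P3}] Put
\[
 U=\sum_j\rho_j^{-2N}t_{0j}\,u_j/\bar u_j .
\]
By \eqref{dominate}, $U\lesssim u_0$, and the term $j=0$ gives $U\gtrsim u_0$. By
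Part \ref{P1}, the series may be differentiated term by term and
$U\in\dot S(\kappa U)$. Finally,
$-LU=\sum_j\rho_j^{-2N-2}\kappa_jt_{0j}\chi_j\asymp\Omega U$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mixture}]
With $\lambda=1/g$, the density at $\|\mu\|=r>0$ has the form
$\pi(r)=\int_{[0,\infty)}e^{-\lambda r^2/2}\nu(\rd\lambda)$. Both $\pi$ and
$\bar m$ are non-increasing. Restricting \eqref{brown.test} to $(r^2,2r^2)$ gives
$\bar m(r^2)\gtrsim r^{2-d}$ for $r\geq1$. Splitting the integral that defines $m$
at $\|\mu\|=r$ gives
\[
 \bar m(4r^2)\leq\pi(r)+e^{-r^2/2}\Pi(\|\mu\|\leq r)\leq\pi(r)+Cr^de^{-r^2/2}.
\]
So $\pi(r)\gtrsim r^{2-d}$ for large $r$.

For $r\geq2$ and $\lambda>Ar^{-2}\log r$, we have
$\lambda^je^{-\lambda r^2/2}\leq C_jr^{-A/4}e^{-\lambda/2}$. Choosing $A$ large,
depending on $j$, we get for large $r$
\[
 \int\lambda^je^{-\lambda r^2/2}\nu(\rd\lambda)
 \leq\Bigl(\frac{A\log r}{r^2}\Bigr)^j\pi(r)+C_jr^{-A/4}\pi(1)
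 \lesssim\Bigl(\frac{\log r}{r^2}\Bigr)^j\pi(r).
\]
The $k$th derivative of $e^{-\lambda\|\mu\|^2/2}$ is bounded by a constant times
$\sum_{k/2\leq j\leq k}\lambda^jr^{2j-k}e^{-\lambda r^2/2}$. Therefore
$\|\nabla^k\pi\|\lesssim(r^{-1}\log r)^k\pi$, which implies \eqref{regular} for
every $\beta<1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bhagwat et~al.(2026)]{BSG-2026}
Bhagwat, P., Strawderman, W.~E. and George, E.~I. (2026).
Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

\bibitem[Brown(1971)]{Brown-1971}
Brown, L.~D. (1971).
Admissible estimators, recurrent diffusions, and insoluble boundary value problems.
\emph{Ann. Math. Statist.} \textbf{42}, 855--903.

\bibitem[DasGupta and Strawderman(1997)]{DS-1997}
DasGupta, A. and Strawderman, W.~E. (1997).
All estimates with a given risk, Riccati differential equations and a new proof of
a theorem of Brown. \emph{Ann. Statist.} \textbf{25}, 1208--1221.

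\bibitem[Devyver et~al.(2014)]{DFP-2014}
Devyver, B., Fraas, M. and Pinchover, Y. (2014).
Optimal Hardy weight for second-order elliptic operator: an answer to a problem of
Agmon. \emph{J. Funct. Anal.} \textbf{266}, 4422--4489.

\bibitem[Fourdrinier et~al.(1998)]{FSW-1998}
Fourdrinier, D., Strawderman, W.~E. and Wells, M.~T. (1998).
On the construction of Bayes minimax estimators.
\emph{Ann. Statist.} \textbf{26}, 660--671.

\bibitem[Gilbarg and Trudinger(2001)]{GT-2001}
Gilbarg, D. and Trudinger, N.~S. (2001).
\emph{Elliptic Partial Differential Equations of Second Order}. Springer, Berlin.

\bibitem[Grigor'yan(1999)]{Grigoryan-1999}
Grigor'yan, A. (1999).
Analytic and geometric background of recurrence and non-explosion of the Brownian
motion on Riemannian manifolds. \emph{Bull. Amer. Math. Soc.} \textbf{36}, 135--249.

\bibitem[Hartigan(2010)]{Hartigan-2010}
Hartigan, J.~A. (2010).
Asymptotic admissibility of priors and elliptic differential equations.
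arXiv:1003.1170.

\bibitem[Komaki(2006)]{Komaki-2006}
Komaki, F. (2006).
Shrinkage priors for Bayesian prediction. \emph{Ann. Statist.} \textbf{34}, 808--819.

\bibitem[Kubokawa(1991)]{Kubokawa-1991}
Kubokawa, T. (1991).
An approach to improving the James--Stein estimator.
\emph{J. Multivariate Anal.} \textbf{36}, 121--126.

\bibitem[Maruyama and Strawderman(2021)]{MS-2021}
Maruyama, Y. and Strawderman, W.~E. (2021).
A review of Brown 1971 (in)admissibility results under scale mixtures of Gaussian
priors. arXiv:2110.01945.

\bibitem[Roshka(2026)]{Roshka-2026}
Roshka, O. (2026).
Beyond Brown's radial tests: admissibility, parabolicity, and a
doubling-Poincar\'e prior that neither test decides. arXiv:2610.34309.

\bibitem[Sato and Watanabe(2004)]{SW-2004}
Sato, K. and Watanabe, T. (2004).
Moments of last exit times for L\'evy processes.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{40}, 207--225.

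\bibitem[Stein(1981)]{Stein-1981}
Stein, C. (1981).
Estimation of the mean of a multivariate normal distribution.
\emph{Ann. Statist.} \textbf{9}, 1135--1151.

\bibitem[Strawderman(1971)]{Strawderman-1971}
Strawderman, W.~E. (1971).
Proper Bayes minimax estimators of the multivariate normal mean.
\emph{Ann. Math. Statist.} \textbf{42}, 385--388.

\bibitem[Strawderman(1972)]{Strawderman-1972}
Strawderman, W.~E. (1972).
On the existence of proper Bayes minimax estimators of the mean of a multivariate
normal distribution.
\emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} \textbf{1}, 51--55.

\end{thebibliography}
\end{document}
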